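# The Advantage of Higher-Order "Theory of Mind" in Long Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When is it not enough to know what others want, so that one must also track what they believe? We study this question in a version of the growing environment of Monte, Robalino and Robson (2012). Preferences are independent and random. By the time $n$ outcomes exist, each individual has watched about $n^\alpha$ binary choices by each later role. Individuals are then tested on random perfect information games with $A$ moves per node and up to about $n^\tau$ terminal nodes, where $0<\tau<1$. Each mover sees only her own subgame. If the watched choices are public, the critical value of $\alpha$ for all roles to play correctly is $1$. If they are private, and strategies ignore what partners have seen but are otherwise arbitrary, it is exactly $\alpha^*=1+\tau\log_A\frac{2A}{A+1}$. For $1<\alpha<\alpha^*$, individuals who can see what later movers have seen succeed by attributing beliefs recursively. Among such types, up to an order proportional to the length of the game, a first mover one order above the population earns the perfect foresight payoff in the limit. A first mover of the population's own order does no better than chance.

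## 1. Introduction

Psychologists distinguish the ability to attribute desires from the ability to attribute beliefs. The standard test of theory of mind (*ToM*) concerns the second. A child must predict the action of someone whose information differs from her own (Wimmer and Perner, 1983). Adults can iterate this ability, and game theory lets them iterate it without limit. What is the iteration good for?

Monte, Robalino and Robson (2012), henceforth MRR, explain the attribution of desires. In their model new outcomes keep arriving, so that there are $n$ of them at a date near $n^\alpha$. Over a range of $\alpha$, a type that learns its opponents' preferences copes with almost every game, while a type that learns game by game copes with almost none. Beliefs play no separate part, because everyone sees the same history. MRR point out in their conclusion that their critical $\alpha$ is unaffected by the number of stages. Their model therefore supplies no measure of complexity based on the hierarchy of beliefs.

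This paper supplies such a measure, together with a sharp advantage to each successive order of belief attribution. We let individuals learn from different episodes, and we let the number of stages grow in proportion to $\log n$. We also separate learning from testing. Preferences are learned from one-stage choices and applied in long games, where each mover sees only the subgame in front of her.

The mechanism is as follows. Suppose everyone ranks a small fraction $\delta$ of pairs incorrectly on behalf of others. If all make the *same* errors, little harm is done. An error far from the path of play changes what a later mover expects, but it changes in the same way what earlier movers think she expects. Errors then merely add up along the path. If people make *different* errors, a disagreement off the path can alter a move on it. With $A$ moves per node, a small probability of disagreement is multiplied at each stage by

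$$\lambda=\frac{2A}{A+1}.$$

This calculation concerns players who solve the game using their best estimates. It leaves open whether a cleverer population could avoid the problem. Its members might hedge, round their estimates in a common way, steer clear of delicate subgames, or coordinate on a public signal. Theorem 1 shows that, if every role is to avoid mistakes, no such device improves the exponent. For strategies that ignore what partners have seen, an $I$-stage game requires $n^{1+o(1)}\lambda^I$ private observations per role, and this many suffice. With public observations, $n^{1+o(1)}$ suffice.

Theorem 2 concerns the gap between these two rates. It considers types who can see what later movers have seen, and who nest their attributions of belief to a given order. In the gap, full recursion restores correct play. Each order, up to a fixed fraction of $I$, is decisively beaten by the next. Even a first mover who knows everyone's true preferences, and makes the subgame perfect move, does no better than chance.

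## 2. The Model

### 2.1. The Environment

There are populations, or *roles*, $h=1,2,\dots$. We number them from the end of the game, so role $1$ moves last. Outcomes are positive integers. Members of role $h$ share a utility function $u_h$, which they know and which measures fitness.

**A1:** *The numbers $u_h(z)$ are independent and uniform on $[0,1]$. Outcomes $1,\dots,N$ exist from date $1$, and outcome $z>N$ arrives at date $\lfloor z^\alpha\rfloor$, where $\alpha>0$.*

Let $Z_t=\{1,\dots,n\}$ be the set of outcomes at date $t$. All limits are taken as $t\to\infty$.

Fix $A\ge2$. A *random $h$-stage game* $g$ is a tree with $A$ moves at each decision node, in which roles $h,h-1,\dots,1$ move in turn. Its $A^h$ terminal nodes, or leaves, carry independent uniform draws from $Z_t$. The subgames following the first move are its *branches* $g_1,\dots,g_A$. At date $t$ the population is tested on games of up to $I=I_t$ stages. Write $T=A^I$.

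**A2:** *$\log T/\log n\to\tau$, where $0<\tau<1$.*

### 2.2. Strategies and Histories

At each date $s$, and for each $j<h$, an individual of role $h$ watches a member of role $j$ pick the better of two outcomes drawn uniformly from $Z_s\times Z_s$. These observations are her *evidence*. She also has one auxiliary random number for each such $j$, which she can use to select among rankings that fit the evidence. Her evidence and these numbers make up her *experience*. The draws are independent across dates and observed roles, and independent of utilities.

Experience is *private* if the draws are also independent across individuals. It is *public* if everyone who watches role $j$ receives the same draws.

A test game is played by a *group* with one member from each role. There is a common random signal $\omega$, independent of everything else.

**A3:** *Role $1$ chooses its best outcome. Every mover sees the subgame starting at her node, but not the rest of the tree or the preceding moves. Test games do not add to anyone's evidence.*

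Let $O(g)$ be the outcome when the group plays $g$. The first mover of an $h$-stage game makes a *mistake* if she picks a branch $a$ with

$$u_h(O(g_a))<\max_b u_h(O(g_b)).$$

Let $\varepsilon_h$ be the probability of a mistake in a random $h$-stage game, conditional on all utilities and on $\omega$. The population is *competent* if $\max_{h\le I}\varepsilon_h\to0$ in probability.

### 2.3. Cognitive Types

A strategy for role $h$ is *belief-blind* if its move is a measurable function of the date, the subgame, $u_h$, the individual's own experience, a private randomization, and $\omega$. A belief-blind profile assigns one such strategy to each role. There is no limit on memory or computation. Such a player may even reason about the distribution of her partners' beliefs. What she cannot use is what these particular partners have seen.

We next define a hierarchy of *ToM* types. An individual's *theory* of role $j$ is a ranking of $Z_t$ drawn uniformly, using her auxiliary number, from those consistent with her evidence. The group's member in role $h$ forms forecasts $F_h^k(g)$ of the outcomes of games with $j<h$ stages. The forecast of a leaf is its outcome. For $j\ge1$, set $F_h^k(g)=F_h^k(g_a)$, where the branch $a$ is selected as follows.

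- For $k=0$, she takes the branch whose forecast $F_h^0(g_a)$ is best under her theory of role $j$.
- For $k\ge1$, she takes the branch whose forecast $F_j^{k-1}(g_a)$ is best under her theory of role $j$.

An individual of *order $k$* chooses a branch maximizing $u_h(F_h^k(g_a))$. All ties go to the lowest index.

Order $0$ attributes preferences, but supposes that later movers expect what she expects. It is belief-blind, and is the counterpart of MRR's sophisticated type. Order $1$ recognizes that later movers act on their own theories. Order $2$ supposes that they recognize this too, and so on. Types of positive order are assumed to see the experiences of the later movers in their group.

By induction, $F_h^k(g)$ does not depend on $k$ once $k\ge j$. This common value defines order $\infty$, which obeys the same recursion with $\infty\pm1=\infty$.

## 3. Results

Define

$$\alpha^*=1+\tau\,\frac{\log\lambda}{\log A},\qquad\text{so that}\qquad \lambda^I=n^{\alpha^*-1+o(1)}.$$

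Since $1<\lambda^2<A$, we have $1<\alpha^*<3/2$. For binary trees, $\alpha^*\approx1+0.415\,\tau$. The proofs of both theorems are in the Appendix.

**Theorem 1:** *Assume (A1–3).*

*A) If experience is private and $\alpha<\alpha^*$, no belief-blind profile is competent. Indeed, there is $\varepsilon_0>0$ such that, for all large $t$, every such profile has $E\max_{h\le I}\varepsilon_h\ge\varepsilon_0$.*

*B) If experience is private and $\alpha>\alpha^*$, the population of order $0$ is competent.*

*C) If experience is public, the population of order $0$ is competent when $\alpha>1$. No belief-blind profile is competent when $\alpha<1$.*

An individual learns exactly as much about preferences under private experience as under public experience. The whole difference between $\alpha^*$ and $1$ is therefore due to uncertainty about what others have learned.

Part A is the main difficulty, since a competent profile need not resemble backward induction. Small departures at late stages can change the outcomes of long games completely. The proof shows that whatever outcomes a competent population produces must be nearly determined by the utilities, the common signal and the game. It then shows that their sensitivity to the last mover's utilities grows by a factor of almost $\lambda$ per stage. Eventually some mover would have to respond to changes finer than her evidence can detect.

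### 3.1. The Hierarchy of Beliefs

Let $\Pi(l,k)$ be the expected utility of a first mover of order $l$ in a random $I$-stage game, when all later movers have order $k$. A random move earns $1/2$. Perfect foresight earns $A/(A+1)$ in the limit.

**Theorem 2:** *Assume (A1–3). Suppose experience is private, and types of positive order see the experiences of later movers.*

*A) If $\alpha<1$, no population of these types is competent.*

*B) If $\alpha>\alpha^*$, then for all fixed $k,l\in\{0,1,\dots,\infty\}$ the population of order $k$ is competent and $\Pi(l,k)\to A/(A+1)$.*

*C) If $1<\alpha<\alpha^*$, the following hold.*

*(i) The population of order $\infty$ is competent, and $\Pi(k+1,k)\to A/(A+1)$ uniformly in $k\le\infty$.*

*(ii) There is $\kappa>0$ such that $\Pi(l,k)\to1/2$, uniformly over pairs with $l\ne k+1$ and $\min\{k,l\}\le\kappa I$.*

*(iii) A first mover who knows all utilities and makes the subgame perfect move earns $1/2$ in the limit, uniformly in the common order $k$ of the later movers.*

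In the intermediate range, then, a population of any fixed finite order can be invaded in the first role by the next order. The gain is the entire value of foresight. In a population of order $\infty$, first movers of order at most $\kappa I$ are reduced to chance, while order $I-1$ suffices. The order needed is thus proportional to the length of the game. Outside the intermediate range, either all these types fail, or attributing preferences is enough.

## 4. Extensions

The proof of Theorem 1A gives somewhat more than is stated. Each mover may be told the true utilities of every later role except the last. She may also watch several independent pairs per date, up to $n^{\alpha'}$ per role in total, for any fixed $\alpha'<\alpha^*$. A fully recursive population with $\alpha$ just above $1$ therefore succeeds where belief-blind populations with polynomially more evidence fail. Theorem 1A also covers every Bayesian equilibrium of the model in which partners' experiences are hidden.

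The invasion in Theorem 2C survives cognitive costs, provided one further order costs less than $(A-1)/(2A+2)$.

Several limits should be kept in view. Theorem 1A says that some role makes mistakes at a nonvanishing rate, not that all do. Theorem 2 compares specified types, and does not exclude other ways of using partners' experiences. Assumption A3 rules out signalling through earlier moves, punishment of those moves, and learning from long games. We do not know the critical rate when these are allowed. We also make no claim for $\tau\ge1$ or at the critical values themselves.

## 5. Higher-Order *ToM* in Economics and Other Literatures

The closest work is MRR and its development by Robalino and Robson (2016) and Kimbrough, Robalino and Robson (2017). These papers study the attribution of preferences in games of fixed length. MRR's critical value is $2$ because their types do not use transitivity, and they note that transitivity could not take it below $1$. Our benchmark of $1$ rests on the standard counting argument of Blumer et al. (1987).

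Stahl (1993) and Mohlin (2012) study selection among levels of iterated best response, and find that low levels can survive. Devaine, Hollard and Daunizeau (2014) and de Weerd, Verbrugge and Verheij (2022) compare orders of *ToM* by simulation. As in level-$k$ models, our order $k+1$ is built to answer order $k$. The substance of Theorem 2 is the exact range in which the orders differ, and the complete failure there of the lower ones.

Rubinstein (1989) showed that small departures from common knowledge can have large effects. With a fixed finite set of states and signals, however, private learning yields approximate common knowledge (Cripps et al., 2008). It does so at an asymptotic speed that does not depend on the correlation between players' signals (Frick, Iijima and Ishii, 2023). Theorem 1 shows that, with growing games and persistent novelty, this correlation changes the exponent.

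The amplification of evaluation errors in game trees is known as pathology (Nau, 1982; Pearl, 1983), and Mutchler (1993) established it for the multi-player version of minimax. Arieli and Babichenko (2016) study the outcomes of deep random games. This literature analyzes given solution procedures, whereas Theorem 1A must cover arbitrary strategies. Our proof borrows the idea of noise sensitivity from Benjamini, Kalai and Schramm (1999), and the subdivision of a perturbation into equal steps from Kindler and O'Donnell (2012). The formula in Lemma 1(a) is the min-wise hashing identity of Broder (1997).

## 6. Conclusions

In this model depth is nearly free when experience is shared. When it is not, and players ignore what their partners have seen, each stage multiplies the required experience by $2A/(A+1)$, to leading exponential order. Shared attention and recursive attribution of beliefs are two ways to avoid this cost.

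The comparison suggests an experiment. Give subjects equally informative samples of one another's choices, identical in one treatment and independent in another. The model suggests similar performance in short games and a widening gap in longer ones.

## 7. Appendix

Constants $C,c>0$ may change from line to line. They may depend on the environment and on constants fixed in the proofs. They do not depend on the date, stage or strategies, nor on orders unless we say so. A quantity is *negligible* if it is at most $Cn^{-c}$. A random variable is negligible if its expected absolute value is. We write $\mathrm{neg}$ for either. Thus $T/n$ is negligible, and so is a sum of $O(I)$ negligible terms. Let $S(g)$ denote the subgame perfect outcome of $g$.

### 7.1. No Learning in the Limit

Suppose $\alpha<1$. The evidence of a role $2$ individual mentions at most $2t=o(n)$ outcomes. With probability tending to one, the $A^2$ leaves of her game are distinct and unmentioned. With probability bounded away from zero, each branch also contains one of her $A$ best and one of her $A$ worst outcomes in the game.

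Given her information, the last mover's choices are then independent and uniform. Whatever she does is a mistake with probability at least $A^{-2}$. All orders coincide in role $2$, so this proves Theorem 2A and the negative part of Theorem 1C.

### 7.2. Auxiliary Results

A *double list* $\mathbf X=(X_a,X_a')_{a\le A}$ names two outcomes from each branch of a game. It has an *overlap* if entries belonging to different branches coincide. Let $J$ be the number of $a$ with $X_a\ne X_a'$.

An outcome chosen independently of a random $j$-stage game appears in that game with probability at most $A^j/n$. Hence a double list formed branch by branch in a $j$-stage game has an overlap with probability at most $CA^j/n$. The same bound applies to its sharing an outcome with a list taken from an independent game.

**Lemma 1:** *Let $u$ be a uniform random ranking, independent of a $\sigma$-field $\mathcal G$ and a double list $\mathbf X$ jointly. Given a value of $\mathbf X$ without overlap:*

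*(a) the best of the $X_a$ differs from the best of the $X'_a$ with probability $2J/(A+J)$;*

*(b) if $X_1\neq X_1'$, then $X_1$ is the best entry and $X_1'$ the worst with probability at least $1/(4A^2)$.*

*Moreover:*

*(c) Suppose two copies of $\mathbf X$, conditionally independent given $\mathcal G$, share an outcome with probability at most $p$. If an event $\mathcal E$ is determined by $\mathbf X$ and the ranking of its entries, then $E|P(\mathcal E\mid\mathcal G,u)-P(\mathcal E\mid\mathcal G)|\le\sqrt p$.*

*Proof.* There are $A+J$ distinct entries, of which $A-J$ are in both lists. The two best entries coincide exactly when the overall best is in both lists. This gives (a), and (b) follows from $A+J\le2A$.

For (c), the mean square of the difference equals the expected covariance, over $u$, of the indicators of $\mathcal E$ for the two copies. This covariance is zero when the copies share no outcome. ∎

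Put $\varphi(y)=E[2J/(A+J)]$ for $J$ binomial with parameters $(A,y)$. This is an increasing polynomial on $[0,1]$, and

$$\varphi(0)=0,\qquad\varphi'(0)=\lambda,\qquad\varphi(y)\ge y+\tfrac14y(1-y).\tag{1}$$

The last inequality follows from $\frac{2J}{A+J}-\frac JA\ge\frac{J(A-J)}{2A^2}$.

**Lemma 2:** *Let $\alpha>1$. There is $\delta:Z_t\to[0,1]$, with average $\bar\delta\le C(n^{1-\alpha}\log^2n+1/n)$, such that a theory misranks any given $z,z'$ with probability at most $\delta(z)+\delta(z')$.*

*Proof.* Set $\delta(n)=1$, and suppose $z\neq z'$ and $y=\max\{z,z'\}<n$. Outcome $y$ has been available for $m\ge n^\alpha-y^\alpha\ge n^{\alpha-1}(n-y)$ dates. Retain the observations from those dates in which both outcomes are at most $y$. Their number $X$ stochastically dominates a binomial $(m,y^2/n^2)$ variable, so $E[1/(X+1)]\le n^2/(my^2)$. Given $X$, the retained pairs are independent and uniform on $\{1,\dots,y\}^2$.

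A ranking that is wrong on a fraction $b$ of these ordered pairs fits the retained evidence with probability at most $e^{-bX}$. Take a union bound over the $y!$ rankings and integrate over $b$. A uniformly chosen consistent ranking then has expected error fraction at most $Cy\log n/(X+1)$. By symmetry its error probability is the same for all distinct pairs, and so is at most

$$\frac{Cn^{3-\alpha}\log n}{y(n-y)}.\tag{2}$$

Let $p$ be the posterior probability, given all the evidence, that $z$ is preferred to $z'$. A theory is a draw from the posterior, so it errs with probability $E[2p(1-p)]\le2E\min\{p,1-p\}$. This is at most twice the error of any other rule. Take $\delta(y)$ to be twice (2), truncated at $1$, and average over $y$. ∎

### 7.3. Results About Learning

Here $\alpha>1$, and experience may be private or public. Write $O^k(g)$ for the outcome when all movers have order $k$.

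Let $\mathcal F_j$ be generated by the game and by all utilities and parts of experiences that concern roles $1,\dots,j$. Forecasts and outcomes of subgames with at most $j$ stages are $\mathcal F_j$-measurable. The true ranking of role $j$ and the theories of it are jointly independent of $\mathcal F_{j-1}$, and each is uniform.

Consider the first move $a^*$ of a $j$-stage game, whether it is made by one of our types, forecast, or subgame perfect. It is obtained by applying one such ranking to an $\mathcal F_{j-1}$-measurable list. Without overlap it is uniform given $\mathcal F_{j-1}$. So for $\mathcal F_{j-1}$-measurable $W_a\in[0,1]$,

$$E\,W_{a^*}\le\frac1A\sum_aE\,W_a+CA^j/n.\tag{3}$$

**Lemma 3:** *For a random $j$-stage game, $j<h\le I$, and all $k\le\infty$,*

$$P\{F_h^{k+1}(g)\ne O^k(g)\}\le C(j\bar\delta+A^j/n).$$

*Proof.* Induction on $j$ using (3) gives $E\,\delta(F_h^k(g))\le\bar\delta+CA^j/n$ for all $k$ and $h>j$. By Lemma 2, the true ranking of role $j$ and a theory of it therefore select different entries from a list of branch forecasts with probability at most

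$$C(\bar\delta+A^j/n).\tag{4}$$

The first move in $O^k(g)$ applies the true ranking to $(F_j^k(g_a))_a$. The first move in $F_h^{k+1}(g)$ applies a theory to the same list. By (3) and (4), the probability in the lemma exceeds its value for $j-1$ stages by at most $C(\bar\delta+A^j/n)$. Now sum over stages. ∎

An individual of order $k+1$ facing order $k$ thus forecasts all branches correctly, except with negligible probability. This proves Theorem 2C(i). Under public experience all theories of a role coincide, so $F_h^1=F_h^0$. This proves the rest of Theorem 1C.

**Lemma 4:** *If $\alpha>\alpha^*$ and $k\le\infty$ is fixed, then $F_h^k(g)=O^k(g)=S(g)$ except with negligible probability. The constants may depend on $k$.*

*Proof.* Let $d_j=P\{F_h^0(g)\ne S(g)\}$ for $j$ stages. Use (4), Lemma 1(a), and $2J/(A+J)\le\lambda J/A$ to obtain

$$d_j\le\lambda d_{j-1}+C(I\bar\delta+A^j/n).$$

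Hence $d_j\le C(\lambda^II\bar\delta+T/n)$, which is negligible because $\alpha^*<\min\{\alpha,2\}$.

By Lemma 3, $O^\infty(g)$ is the $u_j$-best of the $O^\infty(g_a)$, except with probability $C(I\bar\delta+A^j/n)$. So $P\{O^\infty(g)\ne S(g)\}$ satisfies the same recursion. Lemma 3 then covers $F_h^\infty$.

Finally, suppose forecasts of finite order $k$ equal $S$ except with negligible probability. A mover of order $k$ then makes the subgame perfect move except with negligible probability. By (3), $P\{O^k\ne S\}$ increases negligibly per stage. Lemma 3 transfers the conclusion to forecasts of order $k+1$, completing an induction on $k$. ∎

Theorems 1B and 2B follow.

### 7.4. What Evidence Cannot Reveal

From now on $\alpha<\alpha^*$ and experience is private. Fix $\beta$ with $\max\{\alpha,1\}<\beta<\alpha^*$, and put

$$K=\lceil n^{\beta-1}\rceil,\qquad w=1/K.$$

Represent $u_1(z)$ as $|x_z|$, the distance from $0$ of a uniform point $x_z$ on the circle $\mathbb R/2\mathbb Z$. Call $z$ *young* if $z>n/2$, and *old* otherwise.

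Let $\tilde x_z=x_z+U_z$, with the $U_z$ independent and uniform on $[-w,w]$. Let $R$ contain each young outcome independently with probability $1/2$. The signal $Y$ reports $\tilde x$, the set $R$, and the exact $x_z$ for every $z$ that is old or in $R$.

**Lemma 5:** *The signal $Y$ and a group's pooled evidence about role $1$ can be constructed together, each with its correct joint law with $x$, so that the following holds. Except with negligible probability, the evidence equals a random variable that is conditionally independent of $x$ given $Y$.*

*Proof.* Let $L=\lceil n^{\beta_0}\rceil$, where $\max\{\alpha,1\}<\beta_0<\beta$. The evidence involves at most $It$ pairs. Pairs from dates with $|Z_s|\le n/2$ are old, so $Y$ settles their comparisons. Generate the other pairs by rejection sampling from independent uniform pairs in $Z_t^2$. Each proposal is accepted with probability at least $1/4$. The list $\Gamma$ of the first $L$ proposals therefore suffices, except with probability at most $4It/L$.

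Divide $[0,1]$ into $K$ equal cells, and place $z$ in the cell containing $|\tilde x_z|$. Call a pair *close* if its cell indices differ by at most $3$. The comparison of any other pair is settled by $\tilde x$. Call a young outcome *touched* if it belongs to a close pair in $\Gamma$.

Construct $R$ as follows. In each cell list the touched outcomes in random order, followed by the other young outcomes in random order. Put an initial segment of this list in $R$. Its length is drawn independently from the binomial distribution with success probability $1/2$ and one trial per young outcome in the cell.

The law of $\Gamma$ is invariant under permutations of the young outcomes within cells. Given $\tilde x$ and the lengths, $R$ is therefore uniform among sets with those cell counts. So $R$ has the required law and is independent of $(x,\tilde x)$. Also $(\Gamma,R)$ is conditionally independent of $x$ given $\tilde x$. It follows that $\Gamma$ is conditionally independent of $x$ given $Y$.

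It remains to show that $R$ contains all touched outcomes, since $Y$ then settles every comparison. Note that $n/K$ grows as a power of $n$. By Chernoff bounds, except with negligible probability, each cell has at most $2n/K$ outcomes and contributes at least $n/(10K)$ to $R$. Given such an $\tilde x$, the number of close pairs meeting a given cell is binomial with mean at most $CL/K^2=o(n/K)$. Except with negligible probability it is at most $n/(20K)$ in every cell. Each cell then has at most $n/(10K)$ touched outcomes, as required. ∎

### 7.5. Proof of Theorem 2C(ii) and (iii)

**Proposition 1:** *There is $\zeta<1$ such that, for $\zeta I\le j\le I$, any guess of $S(g)$ based on a random $j$-stage game $g$ and the group's experiences is correct with negligible probability.*

*Proof.* Let $x'$ be a conditionally independent copy of $x$ given $Y$. Let $S'$ be the subgame perfect outcome under $x',u_2,u_3,\dots$. By Lemma 5, the probability of a correct guess is at most

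$$E\max_zP\{S(g)=z\mid Y,g,u_2,u_3,\dots\}+\mathrm{neg}\le P\{S(g)=S'(g)\}^{1/2}+\mathrm{neg}.$$

For $j$ stages, put $G_j=P\{S(g)\ne S'(g)\mid x,x',u_2,\dots,u_j\}$. Under this conditioning, the branches of a $(j+1)$-stage game are independent. Lemma 1(a,c) gives

$$E|G_{j+1}-\varphi(G_j)|\le C(A^j/n)^{1/2}\le C\rho^2\lambda^{j-I},\qquad\rho=(T/n)^{1/4},$$

where we used $\lambda^2<A$. By Markov's inequality, except with negligible probability,

$$G_{j+1}\ge\varphi(G_j)-\rho\lambda^{j-I}\quad\text{for all }1\le j<I.\tag{5}$$

Next, $EG_1\ge cw$. Indeed, with probability bounded away from zero, the $A$ leaves are distinct and young, and only the first, $z$, is outside $R$. The largest of the other utilities then lies between $|x_z|$ and $|x_z'|$ with probability at least $cw$.

The pairs $(x_z,x_z')$ are independent, and changing one changes $G_1$ by at most $A/n$. So $\operatorname{Var}G_1\le C/n$. Since $\beta<3/2$, Chebyshev's inequality gives $G_1\ge cw/2$ except with negligible probability. Assume this and (5).

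Since $\beta<\alpha^*$, we can choose $\lambda_0\in(1,\lambda)$ and $\zeta_0<1$ with $w\lambda_0^{\zeta_0I}\to\infty$. By (1), there are $d\in(0,1/2)$ and $b>0$ with $\varphi(y)\ge(\lambda_0+b)y$ on $[0,d]$. Put $H=\lceil\zeta_0I\rceil$. For large $t$ we have $G_1\ge d\lambda_0^{1-H}$ and $\rho\le bd$. Induction using (5) then gives $G_j\ge d\lambda_0^{j-H}$ for $j\le H$.

For $j\ge H$, (1) and (5) give $G_j\ge d$ and

$$1-G_{j+1}\le(1-d/4)(1-G_j)+\rho.$$

The proposition follows with $\zeta=(1+\zeta_0)/2$. ∎

Now let $1<\alpha<\alpha^*$ and $j_0=\lceil\zeta I\rceil$. For finite $k$ and $j$-stage games with $j_0\le j<I$, define

$$p_k(j)=\sup_{l>k}P\{O^k(g)=O^l(g)\},\qquad f_k(j)=\sup_{l>k,\ j<h\le I}P\{F_h^k(g)=F_h^l(g)\}.$$

Condition on everything except the auxiliary numbers of individual $h$. Then $F_h^0(g)$ has the posterior law of $S(g)$ given $g$ and her evidence, while $O^{l-1}(g)$ is fixed. By Proposition 1 they agree with negligible probability. Setting $p_{-1}=0$, Lemma 3 now gives

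$$f_k(j)\le p_{k-1}(j)+\mathrm{neg}\qquad(k\ge0).\tag{6}$$

Compare the play of orders $k$ and $l>k$ in a game with $j>j_0$ stages. Except with probability $Af_k(j-1)+\mathrm{neg}$, the first mover's two lists of forecasts contain $2A$ distinct outcomes. Her two moves are then independent and uniform given $\mathcal F_{j-1}$. Barring an overlap, the final outcomes agree only if both moves select the same branch and the outcomes in that branch agree. Thus, for a negligible $\eta$ independent of $k$ and $j$,

$$p_k(j)\le Ap_{k-1}(j-1)+A^{-1}p_k(j-1)+\eta.$$

Induction on $j$ yields

$$p_k(j)\le(8A)^{k+1}\big[(3/4)^{j-j_0}+\eta\big].$$

Since $I$ is of order $\log n$, (6) shows that $f_k(I-1)$ is negligible uniformly over $k\le\kappa I+1$, for some $\kappa>0$.

Take $l,k$ as in (ii). By this bound and Lemma 3, the $2A$ outcomes $F_I^l(g_a)$ and $O^k(g_a)$ are distinct except with negligible probability. The first mover's choice depends on $u_I$ at the forecasts, and her payoff on $u_I$ at different outcomes. Her conditional expected payoff is therefore $1/2$. This proves (ii).

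For (iii), note that $F_I^{k+1}(g_a)$ is computed from $g_a$ and the group's experiences. By Proposition 1 and Lemma 3, $S(g_a)\ne O^k(g_a)$ for all $a$, except with negligible probability. The same argument applies. ∎

### 7.6. Proof of Theorem 1A

Fix a belief-blind profile. The *state* is $\theta=(x,u_2,\dots,u_I,\omega)$, and $\varepsilon_h$ is a function of it. Let $\mu(\theta,g)$ be the probability vector of $O(g)$ given $\theta$ and $g$. For an $h$-stage game it does not depend on $u_{h+1}$. Norms are Euclidean. Ties in utility, which have probability zero, are broken by a fixed rule.

Attach to each leaf $\ell$, with outcome $z_\ell$, an independent *mark* $\xi_\ell$ uniform on $[-1,1]$. Players do not see the marks. Define $\Delta_g\in\mathbb R^n$ by

$$\Delta_g(z)=\sum_{\ell:\,z_\ell=z}\xi_\ell\quad\text{for young }z,\qquad\Delta_g(z)=0\quad\text{for old }z.$$

Thus $\Delta_g=\sum_a\Delta_{g_a}$. Write $\theta+r\Delta_g$ for the state with $x$ replaced by $x+r\Delta_g$. Since $x$ is uniform, a shift that depends only on games and marks preserves the joint law of the state, games and marks. We call this *invariance*.

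Let $E_g$ average over games and marks with $\theta$ fixed. For $h$-stage games define

$$D_h(\theta,r)=1-E_g\langle\mu(\theta,g),\mu(\theta+r\Delta_g,g)\rangle.$$

This is the probability that two independent groups, one in each state, reach different outcomes.

Choose a constant integer $M>2/(1-\tau)$. Some outcome appears more than $M$ times in a game with probability at most $n(T/n)^M$, which is negligible.

#### 7.6.1. Behavior Responds Little to Small Changes

**Lemma 6:** *Let $V$ be a vector of norm at most one, computed from the group's experiences and randomizations and from $u_2,\dots,u_I,\omega$. Put $f(\theta)=E[V\mid\theta]$.*

*(a) For an independent random marked game $g'$ with at most $h$ stages,*

$$E\|f(\theta+r\Delta_{g'})-f(\theta)\|^2\le C\frac{A^h}n\max\{1,r^2/w^2\}+\mathrm{neg}.$$

*(b) If $g'$ has random marks and fixed outcomes, none appearing more than $M$ times, and $|r|\le w$, then*

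$$E\|f(\theta+r\Delta_{g'})-f(\theta)\|^2\le C(1-E\|f\|^2)+\mathrm{neg}.$$

*Proof.* By Lemma 5 and invariance we may, at negligible cost, replace $V$ by a function of $(Y,u_2,\dots,u_I,\omega)$ with norm at most one. Condition on all of $\theta$ except the young coordinates of $x$. Expand $f$ in the characters $e_m(x)=\exp(i\pi\sum_zm_zx_z)$, where $m$ is an integer vector indexed by young outcomes.

Let $\gamma(y)=1-\sin(\pi y)/(\pi y)$, with $\gamma(0)=0$. Then $\gamma\le3/2$, and $\gamma(y)$ lies between two positive multiples of $\min\{1,y^2\}$. We have

$$E[e_m\mid Y]=\prod_{z\in R}e^{i\pi m_zx_z}\prod_{z\notin R}e^{i\pi m_z\tilde x_z}\big(1-\gamma(wm_z)\big).$$

These functions are orthogonal for distinct $m$, as is seen by conditioning on $R$. Their squared norms are

$$v(m)=\prod_z\tfrac12\big[1+(1-\gamma(wm_z))^2\big].$$

Each factor is at most $1-\gamma(wm_z)/4$, so $1/v(m)\ge1+\frac14\sum_z\gamma(wm_z)$.

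The Fourier coefficient $\hat f(m)$ is the inner product of $V$ with $E[e_m\mid Y]$. Bessel's inequality therefore gives $\sum_m\|\hat f(m)\|^2/v(m)\le1$. With Parseval's identity,

$$\sum_m\|\hat f(m)\|^2\sum_z\gamma(wm_z)\le4(1-E\|f\|^2).\tag{7}$$

Fix the outcomes of $g'$, and put $m_z=0$ for old $z$. Averaging over $x$ and the marks gives

$$\begin{aligned}E\|f(\theta+r\Delta_{g'})-f(\theta)\|^2&=2\sum_m\|\hat f(m)\|^2\Big[1-\prod_\ell\big(1-\gamma(rm_{z_\ell})\big)\Big]\\&\le C\max\{1,r^2/w^2\}\sum_m\|\hat f(m)\|^2\sum_\ell\gamma(wm_{z_\ell}).\end{aligned}$$

In case (a), the last sum has mean at most $(A^h/n)\sum_z\gamma(wm_z)$. In case (b), it is at most $M\sum_z\gamma(wm_z)$. Apply (7) and remove the conditioning. ∎

Call $(h,r)$ *admissible* if $h\le I$ and $A^h\max\{1,r^2/w^2\}\le C_1T$. The constant $C_1$ is fixed in Section 7.6.3.

**Lemma 7:** *Let $(h,r)$ be admissible, and let $g,g'$ be independent random marked games with at most $h$ stages. Then $\|\mu(\theta+r\Delta_{g'},g)-\mu(\theta,g)\|$ is negligible.*

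*Proof.* Fix a game $g$ in which no outcome appears more than $M$ times. Let $\nu(\theta)$ be the law of the last decision node reached. By Lemma 6(a), the shift changes $\nu$ negligibly in norm.

The vector $\mu$ is the image of $\nu$ under the map that sends each last node to its $u_1$-best outcome. As a linear map this has norm at most $\sqrt M$. The shift also changes the map itself, but only at nodes sharing an outcome with $g'$. Since $g'$ is independent of $(\theta,g)$, these nodes have expected $\nu(\theta)$-mass at most $AT/n$. ∎

Invariance concerns averages over states. The next lemma gives a version that holds state by state.

**Lemma 8:** *Let $\Psi(\theta,g)\in[0,1]$. Suppose that $\Psi(\theta+r\Delta_{g'},g)-\Psi(\theta,g)$ is negligible, where $g'$ is an independent copy of the marked game $g$. Then*

$$\psi(\theta)=E_g\Psi(\theta+r\Delta_g,g)-E_g\Psi(\theta,g)$$

*is negligible.*

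*Proof.* By invariance,

$$E\psi^2=E\big[(\psi(\theta-r\Delta_g)-\psi(\theta))\Psi(\theta,g)\big]\le E|\psi(\theta-r\Delta_g)-\psi(\theta)|.$$

Marks are symmetric, so the sign of $r$ is immaterial. By the hypothesis and invariance, an independent shift changes each of the two terms defining $\psi$ negligibly. ∎

#### 7.6.2. Correct Play Amplifies Small Changes

**Proposition 2:** *Fix an integer $B\ge2$, and let $C_2=2+32A^3$. If $(h,Br)$ is admissible, then*

$$D_h(\theta,Br)\le B\,D_h(\theta,r)+\mathrm{neg}.\tag{8}$$

*If $(h+1,r)$ is admissible, then*

$$D_{h+1}(\theta,r)\ge\varphi(D_h(\theta,r))-C_2\,\varepsilon_{h+1}(\theta)-\mathrm{neg}.\tag{9}$$

*Proof.* For (8), let $\Psi(\theta,g)=1-\langle\mu(\theta,g),\mu(\theta+r\Delta_g,g)\rangle$. Draw independent outcomes in the states $\theta+ir\Delta_g$, for $i=0,\dots,B$. If the first and last differ, then some consecutive pair differs. So

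$$D_h(\theta,Br)\le\sum_{i=0}^{B-1}E_g\Psi(\theta+ir\Delta_g,g).$$

By Lemma 7 and invariance, $\Psi$ satisfies the hypothesis of Lemma 8 for each shift size $ir$. Each term is therefore $D_h(\theta,r)+\mathrm{neg}$.

We prove (9) in three parts. Let $g$ have $h+1$ stages, and let $\mathcal G$ be generated by all of $\theta$ except $u_{h+1}$. "Best" refers to $u_{h+1}$.

**Part 1:** *Few mistakes imply nearly determinate outcomes:*

$$D_h(\theta,0)\le8A^2\varepsilon_{h+1}(\theta)+\mathrm{neg}.\tag{10}$$

In state $\theta$, let one first mover face two independent groups of later movers. Let their branch outcomes be $X_a$ and $X_a'$. Since experience is private, each pairing has the law of an ordinary group. Since she is belief-blind, she makes the same move against both.

Let $\mathcal E$ be the event that there is no overlap, $X_1$ is the best entry, and $X_1'$ is the worst. On $\mathcal E$, branch $1$ is the only correct move against the first group, and is a mistake against the second. Hence $P(\mathcal E\mid\theta)\le2\varepsilon_{h+1}(\theta)$. Lemma 1(b,c) gives $P(\mathcal E\mid\theta)\ge D_h(\theta,0)/(4A^2)-\mathrm{neg}$, proving (10).

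**Part 2:** *Play is nearly optimal in the shifted state too.* Define

$$Q(\theta,g)=\sum_{z_1,\dots,z_A}\mu(\theta,g)\big(\operatorname{best}(z_1,\dots,z_A)\big)\prod_a\big[\mu(\theta,g_a)(z_a)\big]^2.$$

To interpret this, play $g$ once and each branch twice more, all with independent groups. Then $Q$ is the probability that the two extra plays agree in each branch, and that the outcome of $g$ is the best of their results.

This happens whenever the first mover of $g$ makes no mistake and all $2A$ extra plays agree with her own group's branch outcomes. By (10),

$$1-E_gQ(\theta,g)\le\varepsilon_{h+1}(\theta)+2A\,D_h(\theta,0)\le(1+16A^3)\varepsilon_{h+1}(\theta)+\mathrm{neg}.\tag{11}$$

Probability vectors satisfy $\sum_z|\mu(z)^2-\mu'(z)^2|\le2\|\mu-\mu'\|$. So $Q$ is Lipschitz in each of the vectors $\mu(\theta,g)$ and $\mu(\theta,g_a)$, with constant at most $2$. By Lemmas 7 and 8, the final bound in (11) also holds for $1-E_gQ(\theta',g)$, where $\theta'=\theta+r\Delta_g$.

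**Part 3:** *Comparing the two states.* Given $\theta$ and the marked game, draw independently

$$X\sim\mu(\theta,g),\quad X'\sim\mu(\theta',g),\quad X_a\sim\mu(\theta,g_a),\quad X_a'\sim\mu(\theta',g_a).$$

Then $X=\operatorname{best}(X_1,\dots,X_A)$ with probability at least $Q(\theta,g)$, and likewise in state $\theta'$. By Part 2,

$$D_{h+1}(\theta,r)\ge P\{\operatorname{best}(X_a)_a\ne\operatorname{best}(X_a')_a\mid\theta\}-C_2\,\varepsilon_{h+1}(\theta)-\mathrm{neg}.$$

By invariance, $X_a'$ appears in any other given branch with probability at most $T/n$, as does $X_a$. So overlaps are negligible. Lemma 1(a,c) shows that the probability on the right is $E[2J/(A+J)\mid\mathcal G]+\mathrm{neg}$.

Given $\theta$ and the marked game, $J$ is a sum of independent indicators with means

$$1-\langle\mu(\theta,g_a),\mu(\theta+r\Delta_g,g_a)\rangle.$$

By Lemma 7 and invariance, removing the shifts $r\Delta_{g_b}$ for $b\ne a$, one at a time, changes the $a$-th mean negligibly. After this replacement the $a$-th mean depends only on $\theta$ and the marked branch $g_a$. Given $\mathcal G$, the indicators are then independent with common mean $D_h(\theta,r)$. Hence $E[2J/(A+J)\mid\mathcal G]=\varphi(D_h(\theta,r))+\mathrm{neg}$, proving (9). ∎

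#### 7.6.3. Completing the Proof

Since $(\beta-1)/\log\lambda<\tau/\log A$, there are integers $q\ge1$ and $B\ge2$ with

$$B<\lambda^q,\qquad\frac{q(\beta-1)}{\log B}<\frac\tau{\log A}.$$

By (1), we can choose $d\in(0,2^{-A-2})$ so that the $q$-th iterate of $\varphi$ at $d$ exceeds $Bd$. By continuity there is $b>0$ such that the $q$-th iterate of

$$y\mapsto\max\{0,\varphi(y)-(C_2+1)b\}$$

at $d$ exceeds $Bd+b$.

Let $i^*$ be the least integer with $B^{-i^*}\le w$, and put $H=1+qi^*$. The choice of $q$ and $B$ gives $H<I$ for large $t$. Suppose $0\le i<i^*$, $h\le1+q(i+1)$ and $0\le r\le B^{-i}$. Since $B^2<A^q$,

$$A^h\max\{1,r^2/w^2\}\le A^{1+q(i+1)}B^{2(i^*-i)}\le A^qT.$$

All these pairs are therefore admissible with $C_1=A^q$.

In every state, $D_1(\theta,1)\ge d$ for large $t$. Indeed, the leaves are distinct and young with probability at least $2^{-A}-o(1)$. A shift of size $1$ then redraws their utilities independently, changing the best one with probability $1-1/A$.

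Suppose now that $E\max_h\varepsilon_h<\varepsilon_0$, where $\varepsilon_0\le b/4$. For large $t$, with probability at least $1/2$, every $\varepsilon_h$ is at most $b$, and so is each of the $O(I)$ negligible terms used below. In such a state, $q$ applications of (9) followed by one of (8) give

$$D_{1+qi}(\theta,B^{-i})\ge d\ \Longrightarrow\ D_{1+q(i+1)}(\theta,B^{-i})\ge Bd+b\ \Longrightarrow\ D_{1+q(i+1)}(\theta,B^{-i-1})\ge d.$$

Hence $E\,D_H(\theta,r)\ge d/2$ for $r=B^{-i^*}\le w$.

Let two independent groups play a random $(H+1)$-stage game $g$, one in state $\theta$ and one in state $\theta'=\theta+r\Delta_g$. Let $P^*$ be the probability that their first moves differ.

By Lemma 7, applied as in Part 3, their outcomes in branch $1$ differ with probability at least $d/2-\mathrm{neg}$. By Lemma 1(b), there is then no move correct for both with probability at least $d/(8A^2)-\mathrm{neg}$. By invariance, each first mover makes a mistake with probability at most $\varepsilon_0$. Therefore

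$$P^*\ge\frac d{8A^2}-2\varepsilon_0-\mathrm{neg}.\tag{12}$$

On the other hand, let $\sigma(\theta,g)$ be the law of the first move. Two independent first movers facing the same later movers in state $\theta$ choose alike, unless one errs or there is an overlap. So $1-E\|\sigma\|^2\le2\varepsilon_0+\mathrm{neg}$. Condition on the outcomes of $g$ and apply Lemma 6(b) with $g'=g$. With invariance, this gives

$$P^*=1-E\|\sigma\|^2+\tfrac12E\|\sigma(\theta',g)-\sigma(\theta,g)\|^2\le C\varepsilon_0+\mathrm{neg}.\tag{13}$$

Neither $d$ nor $C$ depends on $\varepsilon_0$ or on the profile. For small enough $\varepsilon_0$, (12) and (13) are incompatible at all large dates. This proves Theorem 1A. ∎

## References

[1] Arieli, I. and Y. Babichenko (2016): "Random Extensive Form Games," *Journal of Economic Theory*, **166**, 517–535.

[2] Benjamini, I., G. Kalai and O. Schramm (1999): "Noise Sensitivity of Boolean Functions and Applications to Percolation," *Publications Mathématiques de l'IHÉS*, **90**, 5–43.

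[3] Blumer, A., A. Ehrenfeucht, D. Haussler and M.K. Warmuth (1987): "Occam's Razor," *Information Processing Letters*, **24**, 377–380.

[4] Broder, A.Z. (1997): "On the Resemblance and Containment of Documents," in *Compression and Complexity of Sequences*, 21–29. IEEE.

[5] Cripps, M.W., J.C. Ely, G.J. Mailath and L. Samuelson (2008): "Common Learning," *Econometrica*, **76**, 909–933.

[6] Devaine, M., G. Hollard and J. Daunizeau (2014): "Theory of Mind: Did Evolution Fool Us?," *PLoS ONE*, **9**, e87619.

[7] de Weerd, H., R. Verbrugge and B. Verheij (2022): "Higher-Order Theory of Mind Is Especially Useful in Unpredictable Negotiations," *Autonomous Agents and Multi-Agent Systems*, **36**, 30.

[8] Frick, M., R. Iijima and Y. Ishii (2023): "Learning Efficiency of Multiagent Information Structures," *Journal of Political Economy*, **131**, 3377–3414.

[9] Kimbrough, E.O., N. Robalino and A.J. Robson (2017): "Applying 'Theory of Mind': Theory and Experiments," *Games and Economic Behavior*, **106**, 209–226.

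[10] Kindler, G. and R. O'Donnell (2012): "Gaussian Noise Sensitivity and Fourier Tails," in *27th IEEE Conference on Computational Complexity*, 137–147.

[11] Mohlin, E. (2012): "Evolution of Theories of Mind," *Games and Economic Behavior*, **75**, 299–318.

[12] Monte, D., N. Robalino and A. Robson (2012): "The Evolution of 'Theory of Mind'," working paper, February 19.

[13] Mutchler, D. (1993): "The Multi-Player Version of Minimax Displays Game-Tree Pathology," *Artificial Intelligence*, **64**, 323–336.

[14] Nau, D.S. (1982): "An Investigation of the Causes of Pathology in Games," *Artificial Intelligence*, **19**, 257–278.

[15] Pearl, J. (1983): "On the Nature of Pathology in Game Searching," *Artificial Intelligence*, **20**, 427–453.

[16] Robalino, N. and A. Robson (2016): "The Evolution of Strategic Sophistication," *American Economic Review*, **106**, 1046–1072.

[17] Rubinstein, A. (1989): "The Electronic Mail Game: Strategic Behavior Under 'Almost Common Knowledge'," *American Economic Review*, **79**, 385–391.

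[18] Stahl, D.O. (1993): "Evolution of Smart$_n$ Players," *Games and Economic Behavior*, **5**, 604–617.

[19] Wimmer, H. and J. Perner (1983): "Beliefs about Beliefs: Representation and Constraining Function of Wrong Beliefs in Young Children's Understanding of Deception," *Cognition*, **13**, 103–128.
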